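# Unbiased Optimal Stopping in Polynomial Time via the Screened MUSE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct an exactly unbiased estimator of the utility of an optimal stopping problem whose variance is at most one and whose expected cost is polynomial in the horizon $T$. The bounds known for the Multilevel Unbiased Stopping Estimator (MUSE) are $O(10^{T^2})$. The process may be non-Markovian and of any dimension, and discounted infinite-horizon problems are included. We assume bounded rewards and a joint margin condition on near-ties between stopping and continuing. The result applies to Bermudan basket puts in the Black–Scholes model, and to most small perturbations of any bounded problem. For margin exponent $\alpha$, the least worst-case cost of such an estimator is $T^{\Theta(1/\alpha)}$. If the margin condition is imposed only one date at a time and $\alpha$ is small, the cost is exponential.

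## 1. Introduction

This paper asks whether optimal stopping problems with many stages can be simulated without bias at a polynomial cost. Unbiased estimators are attractive because independent copies can be produced on separate processors and averaged, and the only error left is statistical.

A two-stage example shows both the difficulty and our approach. Let $h=\mathbb E[f(X_2)\mid X_1]-f(X_1)$ be the gain from continuing, so that the utility is $\mathbb E[f(X_1)+h^+]$. Replacing $h$ by a sample mean creates an upward bias. Suppose, however, that we have a guess $s\in\{0,1\}$ of whether to continue. Then

$$f(X_1)+h^+=\Big[(1-s)f(X_1)+s\,\mathbb E[f(X_2)\mid X_1]\Big]+\big(\mathbf 1\{h>0\}-s\big)h. \tag{1}$$

A single path estimates the bracket without bias. The last term vanishes when the guess is right. If the guess is reliable, nested simulation is needed essentially only at *near-ties*, where $|h|$ is small.

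Zhou, Wang, Blanchet and Glynn [20] introduced the MUSE, which applies randomized multilevel Monte Carlo [5, 16, 17] recursively at every stage. Under moment and margin assumptions it is unbiased, and its variance and expected cost are $O(10^{T^2})$. They identify scaling to long horizons while keeping unbiasedness as a key open challenge. They also propose an extension to discounted infinite-horizon problems.

We address both questions with an estimator that we call the *Screened MUSE*. It follows one path, takes its decisions from a biased pilot of fixed accuracy, and removes the bias by rare corrections based on (1). The corrections call the estimator itself. Once the pilot has a suitable inverse-polynomial accuracy, the expected total number of invocations is at most two. Averaging then gives root mean squared error $\varepsilon$ at cost $\mathrm{poly}(T)\,\varepsilon^{-2}$ for every $\varepsilon\le1$. We also prove that the degree of the polynomial has the right order in the margin exponent.

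We know of no earlier unbiased estimator for this problem with polynomial bounds. Syed and Wang [19] extend the MUSE to repeatedly nested expectations and observe that their cost is exponential in the depth. The recursive estimators of Şen, Hu and Kuhn [18] also branch at every stage.

Among biased methods, Chen and Goldberg [9] reach accuracy $\varepsilon$ for bounded rewards at cost $\exp(O(\varepsilon^{-2}))\,T^{O(1/\varepsilon)}$. The multiplicative scheme of [1] uses stronger oracles and likewise has $1/\varepsilon$ in the exponent. For discounted problems, Beck, Jentzen, Kleinberg and Kruse [2] obtain cost $O(\varepsilon^{-c})$, with an exponent $c$ that is not bounded as the discount factor tends to one. None of these bounds suffices for our pilot, so we construct one.

Several ingredients have precedents:

- Margin conditions for Bermudan options appear in [3].
- Spending inner samples only near a decision boundary is the idea of [6, 11], and of [12] in planning.
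- Branching processes give unbiased representations of semilinear equations in [13].
- The pilot discards exercise opportunities, as does the scenario selection of [4]. It calls coarser versions of itself, as do multilevel Picard methods [2, 10].
- The lower bounds iterate the moment-matching method of [8, 15].

Section 1.1 states the assumptions. Section 2 presents the estimator and the main theorems, Section 3 gives examples, and Section 4 discusses limitations. The longer proofs are in the appendices.

### 1.1. Notations and assumptions

A *node* is a history of the underlying process, viewed as a point of a standard Borel space. The successive nodes $X_0,X_1,\dots$ form a Markov chain even if the process itself does not. We write $\mathbb P_x$ for its law when $X_0=x$. Some nodes are *terminal*, and there one must stop. Let $\zeta$ be the time at which a terminal node is reached.

For a reward $f$ and a nonterminal node $x$, define the continuation utility and the *gap* by

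$$U(x)=\sup_{1\le\tau\le\zeta}\mathbb E_x[f(X_\tau)],\qquad h(x)=U(x)-f(x).$$

Put $h=0$ at terminal nodes. Dynamic programming gives $U(x)=\mathbb E_x[f(X_1)+h(X_1)^+]$, and $\tau^*=\min\{t\ge1:h(X_t)\le0\}$ is optimal. Our target is $U(x_0)$, where $x_0$ is the initial node.

**Assumption 1 (Path simulation).** Given $x_0$ or a nonterminal node $x$ generated earlier, a simulator returns an independent sample of $X_1$ under $\mathbb P_x$. It also returns the reward of that sample and whether it is terminal.

A simulator call, a uniform random draw and an elementary operation on real numbers each cost one unit.

**Assumption 2 (Reward and horizon).** We have $0\le f\le1$, and $\mathbb E_x[\zeta]\le T$ for every nonterminal $x$, where $T\ge2$.

This covers $T$-stage problems. It also covers an infinite horizon with discount factor $\gamma$: at each step, move with probability $1-\gamma$ to a terminal node of reward zero, and take $T=\max\{2,1/(1-\gamma)\}$.

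**Assumption 3 (Joint margin condition).** There are $\alpha\in(0,1]$ and $K\ge1$ such that, for all $m\ge1$ and $u_1,\dots,u_m\in(0,1]$,

$$\sum_{1\le t_1<\dots<t_m}\mathbb P_{x_0}\big(t_m<\zeta,\ |h(X_{t_i})|\le u_i\text{ for all }i\big)\le\prod_{i=1}^m Ku_i^\alpha. \tag{2}$$

Assumption 4 of [20] requires $\mathbb P(|h(X_t)|<u)<Cu$ at each date. Its conditional version, with any exponent, implies (2). Indeed, suppose that

$$\mathbb P_x\big(\zeta>1,\ |h(X_1)|\le u\big)\le Cu^\alpha\qquad\text{for all nonterminal }x\text{ and }u\in(0,1], \tag{3}$$

where $C\ge1$. From any node, the expected number of later nonterminal nodes with $|h|\le u$ is then at most $CTu^\alpha$. Applying the Markov property $m$ times gives (2) with $K=CT$.

Throughout, $c$ denotes a positive universal constant whose value may change.

## 2. The Screened MUSE

### 2.1. The pilot

The initial guesses come from the following subroutine, which needs no margin condition.

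**Lemma 1.** *There is a universal constant $\kappa$ with the following property. Under Assumptions 1 and 2, for every nonterminal $x$ and $\varepsilon\in(0,1]$, an algorithm $\mathrm{Pilot}(x,\varepsilon)$ of cost at most $(T/\varepsilon)^\kappa$ returns a number within $\varepsilon$ of $h(x)$ with probability at least $3/4$.*

The proof is in Appendix A. Randomizing the accuracy of the pilot as in [17] would not give both finite variance and finite cost, because $\kappa>2$. We therefore use it at a single accuracy.

### 2.2. The estimator for general optimal stopping problems

Fix $\eta\in(0,1]$, and let $\ell_0$ be the least integer such that

$$\lambda:=2^{-\alpha\ell_0/4}\le\frac{\alpha^2\eta}{c_0KT}, \tag{4}$$

where $c_0$ is a sufficiently large universal constant. Put $\varepsilon_\ell=2^{-\ell}$. Let $L$ be a random level with

$$\mathbb P(L=\ell)=p_\ell:=2^{-(2-\alpha/2)\ell}\qquad(\ell>\ell_0),$$

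and with $L=\ell_0$ otherwise. The next two algorithms call each other, always with fresh randomness.

> **Algorithm 1.** $\mathrm{Test}(x,\ell)$
>
> **Input:** A nonterminal node $x$ and a level $\ell\ge\ell_0$.
>
> **Output:** A guess of $\mathbf 1\{h(x)>0\}$.
>
> For $j=\ell_0,\dots,\ell$:
>
> **Step 1.** Let $\hat h_j$ be the median of $32\ell+1$ independent estimates of $h(x)$. If $j=\ell_0$, each estimate is $\mathrm{Pilot}(x,\varepsilon_{\ell_0})$. Otherwise, each is the average of $4^{j+1}$ outputs of $\mathrm{Est}(x)$, minus $f(x)$.
>
> **Step 2.** If $|\hat h_j|>\varepsilon_j$ or $j=\ell$, **return** $\mathbf 1\{\hat h_j>0\}$.

> **Algorithm 2.** The Screened MUSE, $\mathrm{Est}(x)$
>
> **Input:** A nonterminal node $x$.
>
> **Output:** An unbiased estimator of $U(x)$.
>
> Set $X_0=x$. For $t=1,2,\dots$:
>
> **Step 1.** Sample $X_t$ and set $\Gamma_t=0$. If $X_t$ is terminal, **return** $f(X_t)+\sum_{i\le t}\Gamma_i$.
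>
> **Step 2.** Compute $s_{\ell_0}=\mathrm{Test}(X_t,\ell_0)$, and sample $L$.
>
> **Step 3.** If $L>\ell_0$, compute $s_\ell=\mathrm{Test}(X_t,\ell)$ for $\ell\in\{L-1,L\}\setminus\{\ell_0\}$. If moreover $s_L\ne s_{L-1}$, let $\bar h$ be the average of $4^L$ outputs of $\mathrm{Est}(X_t)$, minus $f(X_t)$, and set
> $$\Gamma_t=(s_L-s_{L-1})\,\bar h/p_L.$$
>
> **Step 4.** If $s_{\ell_0}=0$, **return** $f(X_t)+\sum_{i\le t}\Gamma_i$.

**Theorem 1.** *Under Assumptions 1–3, the output $Y=\mathrm{Est}(x_0)$ satisfies:*

1. $\mathbb E[Y]=U(x_0)$.
2. *Its expected cost is at most $\big(KT/(\alpha\eta)\big)^{c/\alpha}$.*
3. $\mathrm{Var}(Y)\le1$.
4. *$\mathbb E\big[(Y-f(X_{\tau^*}))^2\big]\le\eta^2$, where $(X_t)$ is the outermost path, continued to $\zeta$.*

By the last property, $Y$ is close in $L^2$ to the estimator one would use if the optimal rule were known. The dimension of the process enters only through $K$ and the price of a simulator call.

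We sketch the proof, which is given in Appendix B. Apart from rare failures, the tests at levels $\ell-1$ and $\ell$ disagree only when $|h|\le2\varepsilon_\ell$. Hence $\mathbb E[\Gamma_t^2]$ is of order at most $\sum_{\ell>\ell_0}\varepsilon_\ell^2/p_\ell$, which is small at every node.

A node generates recursive calls essentially only when $|h|\le2\varepsilon_{\ell_0}$. It then generates about $|h|^{-\alpha/2}$ of them on average, up to a logarithm. This singularity is integrable under (2), and (4) makes the expected number of calls at depth $m$ at most $2^{-m}$.

For $T$-stage problems, the proof shows that the algorithm terminates and has properties 1 and 3 even without Assumption 3.

**Corollary 1.** *Under Assumptions 1–3, for every $\varepsilon\in(0,1]$ there is an unbiased estimator of $U(x_0)$ with mean squared error at most $\varepsilon^2$ and expected cost at most $(KT/\alpha)^{c/\alpha}\varepsilon^{-2}$.*

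*Proof.* Take $\eta=1$ and average $\lceil\varepsilon^{-2}\rceil$ independent copies of $Y$. ∎

The copies can be generated in parallel. The central limit theorem gives asymptotic confidence intervals, and property 3 gives finite-sample ones. Under (3) with fixed $\alpha$, the cost is $\mathrm{poly}(C,T)\,\varepsilon^{-2}$ for $T$ stages and $\mathrm{poly}(C,1/(1-\gamma))\,\varepsilon^{-2}$ for a discounted infinite horizon.

### 2.3. The price of unbiasedness

Call an algorithm *valid* on a class of problems if its output is unbiased and has variance at most one on each of them. Its *complexity* is the supremum over the class of its expected number of simulator calls.

**Theorem 2.** *There are universal constants $c>0$ and $\alpha_0\in(0,1)$ such that:*

1. *For each $\alpha\in(0,1]$ and all sufficiently large $T$, every algorithm valid under Assumptions 1–3 with $K=T$ has complexity at least $T^{c/\alpha}$.*
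2. *Replace Assumption 3 by the one-date condition*
$$\mathbb P_{x_0}(t<\zeta,\ |h(X_t)|\le u)\le u^{\alpha_0}\qquad\text{for all }t\ge1,\ u>0.$$
*Then, for $T\ge3$, every valid algorithm has complexity at least $c\,2^{T/2}$.*

Together with Theorem 1, the first part shows that the optimal complexity for $K=T$ is $T^{\Theta(1/\alpha)}$.

The second part shows that Theorem 1 fails for small $\alpha$ if near-ties are allowed to cluster along a path. On that class, Lemma 1 still reaches any inverse-polynomial accuracy at polynomial cost. Exact unbiasedness is therefore exponentially more expensive there.

## 3. Examples

### 3.1. Independent rewards and perturbed problems

Suppose the observations are independent and each reward is a function of the current observation with a bounded density. The continuation utilities are then deterministic, so (3) holds with $\alpha=1$.

The next result needs no distributional assumption. In the spirit of smoothed analysis [14], it says that hard problems are exceptional.

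**Corollary 2.** *Take any $T$-stage problem satisfying Assumptions 1 and 2, and let $\beta\in(0,1]$. For $\theta\in[0,\beta]^T$, replace the reward at date $t$ by $(f+\theta_t)/2$. Run Algorithm 2 with $\alpha=\eta=1$ and $K=4T/\beta$.*

*For every $\theta$, the output is unbiased for the perturbed utility and has variance at most one. For any $\delta\in(0,1)$, its expected cost is at most $(T/\beta)^c/\delta$ for all but a fraction $\delta$ of the vectors $\theta$.*

*Proof.* Fix a path and draw $\theta$ uniformly. The gap at date $t$ is $-\theta_t/2$ plus a function of $\theta_{t+1},\dots,\theta_T$. Integrate out $\theta_{t_1},\dots,\theta_{t_m}$ in this order. The event in (2) then has probability at most $\prod_i4u_i/\beta$, so (2) holds on average over $\theta$.

By (B.6), the bound $\Phi(x_0)$ on the expected number of invocations therefore has mean at most two. Apply Markov's inequality. Unbiasedness and the variance bound need no margin condition for $T$-stage problems. ∎

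### 3.2. Pricing Bermudan basket options

Consider $d$ assets following correlated geometric Brownian motions with positive definite covariance matrix $\Sigma$, interest rate $r_0>0$ and constant dividend yields. Let $B$ be a linear combination of the prices with positive weights. The put $(1-B)^+$ may be exercised at times $\Delta,2\Delta,\dots,T\Delta$, or at all positive multiples of $\Delta$ in the perpetual case. The finite-maturity contract is the main numerical example of [20].

**Corollary 3.** *The price has an unbiased estimator with variance at most four. Its expected cost is polynomial in $d$, $T$, $1/(1-e^{-r_0\Delta})$ and $1/(\Delta\lambda_{\min}(\Sigma))$. In the perpetual case the same holds with $T$ omitted.*

*Proof.* Represent discounting by termination with probability $a=1-e^{-r_0\Delta}$ per step. At nonterminal nodes, replace the payoff by $\max\{1-B,-1\}$. This does not change $U$, because waiting until $\zeta$ earns a nonnegative reward.

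Fix a date and a price vector $S$, and put

$$\psi(y)=U(yS)-1+yB(S),\qquad y\ge0.$$

The function $\psi$ is convex, since $U(yS)$ is a supremum of expected put payoffs. Also $\psi(0)\le-a$. The gap at $yS$ is $\min\{\psi(y),U(yS)+1\}$, so it equals $\psi(y)$ whenever its absolute value is below one.

Suppose $y_1<y_2$ and $|\psi(y_i)|\le u\le a/2$. Convexity gives

$$-u\le\frac{y_1}{y_2}u-\Big(1-\frac{y_1}{y_2}\Big)a,\qquad\text{so}\qquad\log\frac{y_2}{y_1}\le\log\frac{a+u}{a-u}\le\frac{4u}a.$$

The vector of one-step log returns is $\xi\mathbf 1$ plus an independent vector, where $\xi$ is normal with variance

$$v^2=\frac{\Delta}{\mathbf 1^\top\Sigma^{-1}\mathbf 1}\ge\frac{\Delta\lambda_{\min}(\Sigma)}d.$$

Conditioning on the independent vector gives $\mathbb P_x(\zeta>1,|h(X_1)|\le u)\le2u/(av)$ for $u\le a/2$. For larger $u$, this probability is at most $1\le2u/a$.

After mapping the rewards from $[-1,1]$ to $[0,1]$, condition (3) holds with $\alpha=1$ and $C=4(1+1/v)/a$. Apply Theorem 1 and undo the scaling. ∎

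## 4. Conclusion and Future Work

Under a joint margin condition, exact unbiasedness and the Monte Carlo rate are compatible with polynomial dependence on the horizon, or on $1/(1-\gamma)$ in the discounted case.

Our results concern complexity. The exponent $\kappa$ produced by the proof is very large, and we do not claim that this pilot is practical. Algorithm 2 accepts any pilot with the accuracy guarantee of Lemma 1, so a solver tailored to a particular model can be substituted.

Our hypotheses do not contain those of [20], which allow unbounded rewards and use the one-date condition with exponent one. Theorem 2 rules out small exponents only, and exponent one remains open.

A polynomial bound at exponent one would give cost $\mathrm{poly}(T)\,\varepsilon^{-4}$ for *every* bounded problem. To see this, add independent uniform noise of width $\varepsilon$ to the rewards, play the resulting problem with probability $\varepsilon$, and estimate the utility to accuracy $\varepsilon^2$. The open case is thus tied to the best possible accuracy exponent in Lemma 1.

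## Appendix A. Auxiliary Results

We use two elementary facts.

**(F1)** If each of $n$ independent estimates is within a given tolerance with probability at least $3/4$, their median is within it with probability at least $1-e^{-n/8}$. This is Hoeffding's inequality.

**(F2)** If a hitting time $\sigma\ge1$ of a Markov chain has mean at most $n$ from every state, then $\mathbb E[\sigma^2]\le2n^2$. This follows from $\sigma^2\le2\sum_{0\le i<\sigma}(\sigma-i)$ and the Markov property.

### A.1. Two reductions

A *model* consists of a Markov chain $(Z_i)$ and a bounded gain function $r$. The chain has kernel $P$ and lives on the nonterminal nodes and a cemetery $\partial$, with $r(\partial)=0$. Its expected lifetime is uniformly bounded. Put

$$R_i=\sum_{0\le j<i}r(Z_j),\qquad H(z)=\sup_\tau\mathbb E_z[R_\tau],\qquad H(\partial)=0.$$

Stopping times lie between one and the lifetime. They may use any filtration in which the chain is Markov.

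The function $H$ is the unique bounded solution of $H=r+PH^+$, and $\tau^*=\min\{i\ge1:H(Z_i)\le0\}$ is optimal. Writing $r=H^+-H^--PH^+$ and applying optional stopping gives

$$\mathbb E_z[R_\tau]=H^+(z)-\mathbb E_z[H^+(Z_\tau)]-\mathbb E_z\sum_{0\le i<\tau}H^-(Z_i). \tag{A.1}$$

A *sample* of the model at $z$ is either a draw from $P(z,\cdot)$ or an unbiased estimate of $r(z)$ with variance at most one. Both kinds are available, and different samples are independent.

We call the model an *$(n,B)$-model* if, for all $z$ and $\tau$,

$$|H(Z_1)|\le B\quad\mathbb P_z\text{-a.s.},\qquad\mathbb E_z[R_\tau]+\frac{\mathbb E_z[\tau]}n\le H(z)+1. \tag{A.2}$$

These conditions imply $\mathbb E_z[\tau^*]\le n$, and $|r(Z_i)|\le2B$ almost surely for $i\ge1$.

The next two lemmas assume subroutines that always meet their tolerance. Section A.2 removes this idealization.

**Lemma 2 (Reducing the range).** *Suppose we have an $(n,n)$-model and a randomized oracle $\hat H$ with $|\hat H-H|\le D$. Then there is an $(n,2D)$-model with the same $H$. One sample of it takes $O(n^5)$ old samples and oracle calls in expectation.*

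*Proof.* Run the old chain, calling the oracle once at each step. Let $\sigma\ge1$ be the first step at which the chain dies or the answer is at most $D$. The new state is $\partial$ if the chain died or the answer is below $-D$. Otherwise it is $Z_\sigma$. Let $P'$ be this kernel and put $r'(z)=\mathbb E_z[R_\sigma]$.

Skipped nodes have $H>0$, and nodes replaced by $\partial$ have $H<0$. By (A.1), $H=r'+P'H^+$, so $H$ is unchanged. Every new state has $|H|\le2D$.

A stopping time of the new chain defines one of the old chain with the same expected gain and at least as many steps. This gives the second condition in (A.2).

Since $\sigma\le\tau^*$, we have $\mathbb E[\sigma]\le n$ and, by (F2), $\mathbb E[\sigma^2]\le2n^2$. The sum of independent gain samples along a run is unbiased for $r'(z)$ and has variance at most $n+8n^4$. Average $9n^4$ runs. ∎

For the second reduction, fix integers $B\ge1$, $b\ge2$ and $1/\delta\ge4$. *Flag* each step $i\ge1$ independently with probability $1/b$, and always flag the step at which the chain dies. Let $G$ be the first flagged step and put

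$$e(z)=-\mathbb E_z[R_G].$$

Thus $e(z)$ is the advantage of stopping now over stopping at the next flag. A *mark* of $z$ is a random multiple of $\delta$ within distance $\delta$ of $e(z)$.

**Lemma 3 (Reducing the horizon).** *Suppose we have an $(n,B)$-model and can generate marks. Put*

$$m=\frac{B+2}\delta,\qquad N=(m^2+1)\Big(1+\frac{2n}b\Big)+b(1+bB).$$

*Then there is an $(N/\delta,B+1)$-model with $H-4\delta\le H'\le H$. The expected number of old samples and marks needed for one new sample is polynomial in $b$, $B$ and $1/\delta$.*

*Proof.* **Probes.** At a flagged step put $Q_i=E_i=0$. At any other step, put $E_i=e(Z_i)$ and let $Q_i$ be a fresh mark of $Z_i$. The perturbed rewards $\tilde R_i=R_i+Q_i-E_i$ are within $\delta$ of $R_i$. Hence $\tilde H(z)=\sup_\tau\mathbb E_z[\tilde R_\tau]$ is within $\delta$ of $H(z)$. With $\tilde H(\partial)=0$, the loss from continuing at step $i$ in the perturbed problem is

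$$a_i=\big(Q_i-E_i-\tilde H(Z_i)\big)^+.$$

A *probe* from $(z,q)$ runs an independent copy of the marked chain from $z$ until the first step $\sigma\ge1$ that is flagged or has $Q_\sigma\ge q$. It *fails* if $Q_\sigma<q$, which requires $q>0$ and $Q_\sigma=0$. Let $F(z,q)$ be the probability of failure.

Since $\sigma\le G$ and flags are memoryless, $\mathbb E_z[R_\sigma-E_\sigma]=\mathbb E_z[R_G]=-e(z)$. Therefore

$$\tilde H(z)\ge\mathbb E_z[\tilde R_\sigma]\ge-e(z)+q-q^+F(z,q).$$

At an unflagged step this gives

$$a_i\le Q_i^+F(Z_i,Q_i). \tag{A.3}$$

*Keep* step $i$ if it is flagged, if $Q_i>B+2$, or if at least one of $m$ probes from $(Z_i,Q_i)$ fails. Let $\pi_i$ be the probability of keeping it, given its node, flag and mark. In the first two cases $\pi_i=1$. Otherwise $\pi_i=1-(1-F)^m\ge mF(1-F)^m$. By (A.3), in every case

$$(1-\pi_i)a_i\le\delta\pi_i. \tag{A.4}$$

**Little value is lost.** Let $\tau$ be the first kept step with $a_i>0$, or the lifetime if there is none. The Doob decomposition of the perturbed Snell envelope and (A.4) give

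$$\tilde H(z)-\mathbb E_z[\tilde R_\tau]=\mathbb E_z\sum_{1\le i<\tau}a_i=\mathbb E_z\sum_{i=1}^\tau(1-\pi_i)a_i\le\delta\,\mathbb E_z\sum_{i=1}^\tau\pi_i\mathbf 1\{a_i>0\}\le\delta.$$

Thus $\mathbb E_z[R_\tau]\ge H(z)-3\delta$. From (A.2) and (A.1),

$$\mathbb E_z[\tau]\le2n,\qquad\mathbb E_z\sum_{1\le i<\tau}H^-(Z_i)\le1. \tag{A.5}$$

**Few steps are kept.** We count the kept steps among $1,\dots,\tau$. The expected number of flagged ones is at most $1+2n/b$.

Next consider unflagged steps with $Q_i\le B+2$. Continue the actual chain beyond $\tau$, and divide it into blocks ending at flags. Call such a step a *record* if its mark is positive and exceeds all later marks in its block. Its conditional probability of being a record is $F(Z_i,Q_i)$, while $\pi_i\le mF(Z_i,Q_i)$.

The records in a block have distinct marks in $\delta\mathbb Z\cap(0,B+2]$, so there are at most $m$ of them. The expected number of blocks meeting $\{1,\dots,\tau\}$ is at most $1+2n/b$. These steps therefore contribute at most $m^2(1+2n/b)$.

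Finally, put $g(z)=\mathbb E_z\sum_{0\le i<G}H^-(Z_i)$ and $g(\partial)=0$. By (A.1), $e\le B+g$. Hence $Q_i>B+2$ implies $g(Z_i)>1$. Moreover,

$$g=H^-+(1-1/b)Pg,\qquad g(Z_i)\le bB\quad(i\ge1).$$

Using $Pg=b(H^-+Pg-g)$, optional stopping, $H^-\le g$ and (A.5), we get

$$\mathbb E_z\sum_{i=1}^\tau g(Z_i)=b\Big(\mathbb E_z\sum_{0\le i<\tau}H^-(Z_i)+\mathbb E_z[g(Z_\tau)]-g(z)\Big)\le b(1+bB).$$

In total, the expected number of kept steps up to $\tau$ is at most $N$.

**The new model.** The new chain jumps to the node at the first kept step $\nu$, and its gain is $r'(z)=\mathbb E_z[R_\nu]-\delta/N$. Clearly $H'\le H$. The rule $\tau$ gives $H'\ge H-3\delta-\delta$. For every stopping time $\tau'$ of the new chain,

$$\mathbb E_z[R'_{\tau'}]+\frac\delta N\,\mathbb E_z[\tau']\le H(z)\le H'(z)+1.$$

Both conditions in (A.2) follow.

Each run and each probe ends by the next flag, so it has expected length at most $b$. A sum of gain samples along a run has variance at most $b+8B^2b^2$. Averaging gives the stated sampling cost. ∎

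### A.2. Proof of Lemma 1

We use induction on $\lceil\log_2(1/\varepsilon)\rceil$. For an accuracy of one or more, the answer zero suffices.

**A sequence of models.** Model 0 is the original chain, with terminal nodes merged into $\partial$, and with gain

$$r(x)=\frac2\varepsilon\big(\mathbb E_x[f(X_1)]-f(x)\big).$$

It is a $(T,2/\varepsilon)$-model with $H_0=2h/\varepsilon$. One sample costs $O(\varepsilon^{-2})$.

Fix a universal $D_*\ge33$ such that $\lceil D^{7/8}\rceil\le\min\{D^{9/10},D/2\}$ for $D>D_*$. Define

$$D_0=\lceil2T/\varepsilon\rceil,\qquad D_{i+1}=\lceil D_i^{7/8}\rceil,$$

and stop at the first index $J$ with $D_J\le D_*$. We construct model $i$ as a $(D_i^{24},D_i^{24})$-model with $|H_i-H_0|\le1$.

In round $i<J$, write $D=D_i$. First apply Lemma 2. An estimate of $h$ to accuracy $\varepsilon D/4$, multiplied by $2/\varepsilon$, is within $D/2+1\le D$ of $H_i$. It therefore serves as the oracle. We obtain it from coarser pilots *for the original problem*.

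Then apply Lemma 3 with $B=2D$, $\delta=1/D$ and $b=D^9$. Here $m\le3D^2$ and $N\le33D^{19}$, so

$$N/\delta\le33D^{20}\le D_{i+1}^{24}.$$

This gives model $i+1$. The total change in $H$ over all rounds is at most $\sum_{i<J}4/D_i\le8/D_*\le1$.

**Solving the last model.** Put $n=D_*^{24}$ and $k_0=2n^2$. Define $H^{(0)}=0$ and $H^{(j+1)}=r+P(H^{(j)})^+$ in model $J$. Truncating $\tau^*$ at $k_0$ gives

$$0\le H_J-H^{(k_0)}\le n\,\mathbb P(\tau^*>k_0)\le\tfrac12.$$

Evaluate this recursion on a random tree with $M$ transitions and $M$ gain samples per node, as in [7]. Each layer adds at most $(1+n)/\sqrt M$ to the mean absolute error. Thus a universal number $A$ of samples determines $H_J(x)$ within one with probability at least $0.95$. Multiplying by $\varepsilon/2$ gives $h(x)$ within $\varepsilon$.

**Implementing oracles and marks.** Let $k$ be a large universal integer. In round $i$, an oracle answer uses the median of $kD_i$ runs of the coarser pilot.

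To obtain a mark, take the median of $kD_i$ sample means for $e(z)$ and round it to the nearest multiple of $\delta$. By the variance bound in the proof of Lemma 3, polynomially many runs make each mean accurate to $\delta/2$ with probability at least $3/4$.

For the analysis, consider an *ideal execution* in which every median is projected onto its required tolerance interval. Lemmas 2 and 3 apply to it exactly, and the models above are defined through it.

In this execution, one sample of model $i+1$ uses in expectation at most $k^2D_i^{c_1}$ samples of model $i$, medians, pilot runs and other operations. Here $c_1$ is universal and independent of $k$. We have $\prod_{i\le j<J}D_j\le D_i^{10}$ and $J-i\le\log_2D_i$. The expected total count in round $i$ is therefore at most

$$A D_i^{c_2},\qquad c_2=10c_1+2\log_2k. \tag{A.6}$$

Given the past, each median needs projection with probability at most $e^{-kD_i/8}$, by (F1). Choose $k$ so that $AD^{c_2}e^{-kD/8}\le1/(100D)$ for all $D\ge2$. The actual and ideal executions then coincide with probability at least $0.98$.

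**Cost.** By (A.6) and the induction hypothesis, the expected cost of the ideal execution is at most

$$cAD_0^{c_2}\varepsilon^{-2}+cA\sum_{i<J}D_i^{c_2}\Big(\frac{4T}{\varepsilon D_i}\Big)^\kappa.$$

The constants $A$ and $c_2$ do not depend on $\kappa$. Moreover $T/\varepsilon\ge2$, $D_0\le(T/\varepsilon)^3$, and the $D_i$ with $i<J$ are distinct integers above $33$. For a sufficiently large universal $\kappa$, the display is at most $(T/\varepsilon)^\kappa/20$.

Charge each recursive pilot its nominal cost, and abort before the total exceeds $(T/\varepsilon)^\kappa$. The success probability is at least $1-0.05-0.02-0.05>3/4$. ∎

## Appendix B. Proofs of Main Theorems

### B.1. Proof of Theorem 1

In Steps 1–3 we analyze one invocation of Algorithm 2. We assume there that its inner calls $\mathrm{Est}(y)$ return independent variables with mean $U(y)$ and variance at most one. Step 4 removes this assumption.

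**Step 1: the tests.** Fix a nonterminal node with gap $h$. By Lemma 1, Chebyshev's inequality and (F1), each median in a level-$\ell$ test satisfies $|\hat h_j-h|\le\varepsilon_j$ with probability at least $1-e^{-4\ell}$. Hence all of them do, except on an event of probability at most $\ell e^{-4\ell}\le\varepsilon_\ell^4$.

Outside that event, the test is correct whenever $|h|>\varepsilon_\ell$. It also reaches a stage $j>\ell_0$ only if $|h|\le4\varepsilon_j$. In particular,

$$\mathbb P(s_\ell\ne s_{\ell-1})\le\mathbf 1\{|h|\le2\varepsilon_\ell\}+17\varepsilon_\ell^4. \tag{B.1}$$

**Step 2: mean and variance.** Condition on a nonterminal $X_t$. At level $\ell$, the variable $\bar h$ is independent of the tests, with mean $h$ and variance at most $\varepsilon_\ell^2$. By (B.1) and $|h|\le1$,

$$\mathbb E[\Gamma_t^2\mid X_t]\le\sum_{\ell>\ell_0}\frac{5\varepsilon_\ell^2+34\varepsilon_\ell^4}{p_\ell}\le8\sum_{\ell>\ell_0}2^{-\alpha\ell/2}\le\frac{c\lambda^2}\alpha. \tag{B.2}$$

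If $h\ne0$, then $\mathbb E[s_\ell]\to\mathbf 1\{h>0\}$. Thus, for every $h$,

$$\mathbb E[\Gamma_t\mid X_t]=h\sum_{\ell>\ell_0}\mathbb E[s_\ell-s_{\ell-1}]=h^+-h\,\mathbb E[s_{\ell_0}].$$

With $V=f+h^+$, it follows that

$$V(X_t)=\mathbb E\big[\Gamma_t+(1-s_{\ell_0})f(X_t)+s_{\ell_0}V(X_{t+1})\mid X_t\big].$$

Let $\tau$ be the step at which the invocation returns. Summing this identity up to $\tau$ gives $\mathbb E[Y]=\mathbb E_x[V(X_1)]=U(x)$. The summation is justified by (B.2) and $\mathbb E_x[\zeta]\le T$.

Now imagine that corrections are generated along the whole path up to $\zeta$. Minkowski's inequality conditional on the path, (F2) and (4) give

$$\big\|Y-f(X_\tau)\big\|_2\le\Big\|\sum_{1\le t<\zeta}|\Gamma_t|\Big\|_2\le\frac{cT\lambda}{\sqrt\alpha}\le\frac\eta4. \tag{B.3}$$

The standard deviation of $f(X_\tau)$ is at most $1/2$. Hence $\mathrm{Var}(Y)\le1$ at every starting node.

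**Step 3: the number of inner calls.** At a given node, a test of level $\ell>\ell_0$ is run with probability at most $2p_\ell$. Its stage $j>\ell_0$ makes at most $c\ell4^j$ inner calls. That stage is reached with probability at most $\mathbf 1\{|h|\le4\varepsilon_j\}+\varepsilon_\ell^4$. The $4^\ell$ calls for $\bar h$ are controlled by (B.1).

Since $\sum_{\ell\ge j}\ell p_\ell\le cjp_j$ and $4^jp_j=2^{\alpha j/2}$, the expected number of inner calls at the node is at most

$$\varphi(h)=c\sum_{j>\ell_0}j2^{\alpha j/2}\,\mathbf 1\{|h|\le4\varepsilon_j\}+c\,2^{-\ell_0}\,\mathbf 1\{|h|\le1\}.$$

Write this as $\sum_iw_i\mathbf 1\{|h|\le u_i\}$, where all $u_i\le1$. By (4),

$$\sum_iw_iu_i^\alpha\le c\sum_{j>\ell_0}j2^{-\alpha j/2}+c\,2^{-\ell_0}\le\frac{c\lambda}{\alpha^2}\le\frac1{2K}. \tag{B.4}$$

**Step 4: closing the recursion.** Put $M_0=1$ and

$$M_m(x)=\mathbb E_x\sum_{1\le t_1<\dots<t_m<\zeta}\ \prod_{i=1}^m\varphi(h(X_{t_i})),\qquad\Phi(x)=\sum_{m\ge0}M_m(x). \tag{B.5}$$

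Let $Y_d$ be the output when every invocation at recursion depth $d$ is replaced by the exact value of $U$. This modified algorithm terminates almost surely. By Step 2 and induction on $d$, it is unbiased with variance at most one at every starting node.

Step 3 therefore applies at all depths below $d$. The decision to make a call is independent of that call's own randomness. So the Markov property and induction show that the expected number of invocations at depth $m\le d$ is at most $M_m(x)$.

Suppose $\Phi(x)<\infty$, and run the actual and modified algorithms with the same randomness. They agree unless depth $d$ is reached, which has probability at most $M_d(x)\to0$. Hence the actual algorithm terminates almost surely, and $Y_d\to Y$ in probability.

The variables $Y_d$ are bounded in $L^2$. Uniform integrability gives $\mathbb E[Y]=U(x)$, and Fatou's lemma preserves the variance bound and (B.3). By monotone convergence, the expected total number of invocations is at most $\Phi(x)$.

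For a $T$-stage problem, depth $T$ is never reached. Then $Y=Y_T$, so properties 1 and 3 hold whether or not $\Phi(x)$ is finite.

**Step 5: the margin condition.** Expand the product in (B.5) and apply (2) to each term. By (B.4),

$$M_m(x_0)\le\Big(K\sum_iw_iu_i^\alpha\Big)^m\le2^{-m},\qquad\Phi(x_0)\le2. \tag{B.6}$$

This proves properties 1 and 3.

Apart from its inner calls, an invocation has expected cost at most $cT\ell_0(T2^{\ell_0})^\kappa$. Combining the inner outputs takes constant work per output. By (4),

$$2^{\ell_0}\le2\big(c_0KT/(\alpha^2\eta)\big)^{4/\alpha},$$

and property 2 follows.

Finally, Step 1 and the case $m=1$ of (2) give

$$\mathbb P(\tau\ne\tau^*)\le K\varepsilon_{\ell_0}^\alpha+T\varepsilon_{\ell_0}^4\le(K+T)\lambda^4\le\eta^2/4.$$

Together with (B.3), this proves property 4. ∎

### B.2. Proof of Theorem 2

We build trees whose nodes carry hidden types. Each added level multiplies the effect of the root's type on the utility by a constant $\rho$. It multiplies our bound on the information per simulator call by $\rho^2/2$.

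**Step 1: the construction.** Let $\nu_+$ be uniform on $\{-\frac12,\frac12\}$, and let

$$\nu_-=\tfrac34\delta_0+\tfrac18\delta_{-1}+\tfrac18\delta_1.$$

These laws have the same first two moments. However,

$$\int\max\{w,y\}\,(\nu_+-\nu_-)(dw)=\frac{1-3y}8\in\Big[\frac1{32},\frac18\Big]\qquad\Big(0\le y\le\frac14\Big). \tag{B.7}$$

Fix a large universal integer $k$. Put $u_j=2^{-j}$, $\psi_j=u_k/(2u_j)$ and $z=u_k/4$.

For $\theta\in[-1,1]$, define the law $\mu_\theta$ of a type $u$ as follows. With probability $1/2$, set $J=0$ and $u=\Xi=0$. Otherwise:

- draw $J$ uniformly from $\{1,\dots,k\}$;
- draw a sign $b$ with mean $\theta\psi_J$;
- draw $W\sim\nu_b$, and set $u=u_JW$ and $\Xi=\psi_Jb$.

The joint law of these variables has density $1+\theta\Xi$ with respect to their law at $\theta=0$, and $|\Xi|\le1/2$. By (B.7), $\int\max\{u,z\}\,\mu_\theta(du)$ is affine in $\theta$, with slope

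$$\rho\in[u_k/256,\ u_k/64].$$

A level-0 node of type $\theta$ leads to a terminal reward with law $\mathrm{Bernoulli}(1/2+\theta/4)$. Suppose level-$n$ nodes of type $\theta$ have continuation utility

$$U=v_n+\rho^n\theta/4, \tag{B.8}$$

as they do for $n=0$. Give all level-$n$ nodes the reward $v_n+\rho^nz/4$. A level-$(n+1)$ node of type $\theta$ leads to a level-$n$ node whose type has law $\mu_\theta$. Then (B.8) holds at level $n+1$ for a suitable $v_{n+1}$.

All continuation utilities and nonterminal rewards lie in $[1/4,3/4]$. Since $|u-z|\ge u_k/4$ on the support of $\mu_\theta$, every nonterminal descendant of a level-$n$ root has

$$|h|\ge\rho^n. \tag{B.9}$$

For now, let each simulator call create a fresh child with an independent hidden type. Step 5 replaces this by fixed finite problems.

**Step 2: the information bound.** Consider any randomized adaptive strategy that explores a level-$n$ tree with a bounded number $N$ of calls. Subscripts on probabilities and expectations denote the type of the root.

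*Claim.* The likelihood ratio of the transcript after $t$ calls, for type $\theta$ against type $0$, has the form

$$\Lambda_t(\theta)=\prod_a(1+\theta m_{a,t}),$$

with one factor for each child $a$ of the root. Each $m_a$ is a $\mathbb P_0$-martingale that starts at zero and is bounded by $1/2$ in absolute value. A call changes at most one factor. At the end of the exploration,

$$\mathbb E_0\sum_am_a^2\le I_n\,\mathbb E_0[N],\qquad I_n=(\rho^2/2)^n. \tag{B.10}$$

At level zero, each call contributes a factor $1\pm\theta/2$, so the claim holds. We next derive two consequences of the claim at level $n$, and then prove it at level $n+1$.

**Step 3: consequences.** Put

$$A_t=\sum_am_{a,t},\qquad S_t=\sum_am_{a,t}^2,\qquad Z=\max_t(A_t^2+S_t)^{1/2},$$

and write $A,S,\Lambda$ for the final values. Comparing coefficients of $\theta^2$ in $\mathbb E_0[\Lambda(\theta)]=1$ gives $\mathbb E_0[A^2]=\mathbb E_0[S]$. Doob's inequality then yields

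$$\mathbb E_0[Z^2]\le8I_n\mathbb E_0[N]. \tag{B.11}$$

Fix $0<u\le1$ and $|\theta|\le u$. We have $\log\Lambda(\theta)=\theta A-\theta^2S/2+O(u^3S^{3/2})$. Hence, on $\{uZ\le1\}$,

$$\Lambda(\theta)=1+\theta A+\tfrac12\theta^2(A^2-S)+O\big((uZ)^3\big). \tag{B.12}$$

On $\{uZ>1\}$, consider the first time at which $u^2(A_t^2+S_t)>1$. Just before it, the likelihood ratio is at most $e$, because $\Lambda_t(\theta)\le\exp(\theta A_t)$. One call multiplies the ratio by at most three. Therefore

$$\mathbb P_\theta(uZ>1)\le3e\,\mathbb P_0(uZ>1). \tag{B.13}$$

Taking $u=\theta=1$ gives the first consequence:

$$\mathrm{TV}(\mathbb P_1,\mathbb P_0)\le c\,\mathbb E_0[Z]\le c\sqrt{I_n\mathbb E_0[N]}. \tag{B.14}$$

For the second, let $d_j$ be the total variation distance between the mixtures $\int\mathbb P_{u_jw}\,\nu_+(dw)$ and $\int\mathbb P_{u_jw}\,\nu_-(dw)$. The matched moments cancel the polynomial in (B.12). With (B.13), this gives

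$$d_j\le c\,\mathbb E_0\min\{1,(u_jZ)^3\}.$$

Summing two geometric series shows that $\sum_ju_j^{-2}\min\{1,(u_jZ)^3\}\le4Z^2$. By (B.11),

$$\sum_{j=1}^ku_j^{-2}d_j\le cI_n\mathbb E_0[N], \tag{B.15}$$

where $c$ is independent of $k$ and $n$.

**Step 4: the induction.** Consider a level-$(n+1)$ root, and number its children in order of creation. Given the transcript, their hidden variables are independent under $\mathbb P_0$, because the likelihood factorizes over their subtrees. The likelihood ratio therefore has the claimed form, with

$$m_{a,t}=\mathbb E_0[\Xi_a\mid\text{transcript after }t\text{ calls}].$$

It remains to prove (B.10).

Fix a child $a$, and let $N_a$ count the calls at $a$ and its descendants. Under $\mathbb P_0$, regard all randomness outside this subtree as the internal randomness of a strategy exploring a level-$n$ tree. Let $d_j$ be the distances of Step 3 for that strategy.

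Given $J_a=j\ge1$, the sign $b_a$ is uniform, and the expected absolute value of its posterior mean is at most $d_j$. Revealing $J_a$ and applying Jensen's inequality gives

$$\mathbb E_0[m_a^2]\le\frac1{2k}\sum_{j=1}^k\psi_j^2d_j\le\frac{cu_k^2}kI_n\,\mathbb E_0[N_a\mid J_a=0]\le\frac{2cu_k^2}kI_n\,\mathbb E_0[N_a].$$

The middle inequality is (B.15), and the last uses $\mathbb P_0(J_a=0)=1/2$. Since $u_k\le256\rho$, a sufficiently large universal $k$ makes $2cu_k^2/k\le\rho^2/2$. Summing over $a$ proves the claim.

By (B.14), a test that distinguishes root types $0$ and $1$ with both error probabilities at most $1/4$ needs a budget of at least

$$c\,2^n\rho^{-2n} \tag{B.16}$$

calls.

**Step 5: fixed problems.** For root types $0$ and $1$, only finitely many types occur, and all their probabilities are rational. Give each node of positive level $M$ equally likely labelled children, with types in exactly the prescribed proportions. Assign types to labels by independent uniform permutations.

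Every outcome is a finite stopping problem satisfying (B.8) and (B.9). For a fixed budget, the total variation distance between its averaged transcript law and that of the fresh-child model tends to zero as $M\to\infty$. Indeed, repeated children become improbable, and sampling types without replacement approaches sampling with replacement. Hence (B.16) applies to any test whose error is at most $1/8$ on each of these problems.

**Step 6: conclusion.** For the first part, let $n$ be the largest integer with $n\rho^{-\alpha n}\le T$. For large $T$, the horizon $n+1$ is at most $T$. By (B.9), the left side of (2) is at most

$$\prod_in\,\mathbf 1\{u_i\ge\rho^n\}\le\prod_iTu_i^\alpha,$$

where the $u_i$ are now the thresholds in (2). So Assumption 3 holds with $K=T$.

The utilities for the two root types differ by $\rho^n/4$. Given a valid algorithm of complexity $\mathcal C$, average $O(\rho^{-2n})$ copies and abort after $O(\rho^{-2n}\mathcal C)$ calls. With suitable constants, Chebyshev's and Markov's inequalities give a test of error at most $1/8$. By (B.16), $\mathcal C\ge c2^n$. Since $n\sim\log T/(\alpha\log(1/\rho))$, the first part follows.

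For the second part, define $\alpha_0$ by $\rho^{2\alpha_0}=2^{-1/2}$, and take $n=\lfloor T\rfloor-2$. Add a new initial node. With probability $q=\rho^{\alpha_0n}$ it leads to the level-$n$ root, whose reward we set to zero. Otherwise it leads to a terminal reward of zero. By (B.9), at every date $t\ge1$,

$$\mathbb P(t<\zeta,\ |h(X_t)|\le u)\le q\,\mathbf 1\{u\ge\rho^n\}\le u^{\alpha_0}.$$

The two utilities now differ by $q\rho^n/4$, and calls at the new node carry no information about the type. The same argument gives $\mathcal C\ge cq^22^n=c\,2^{n/2}$. ∎

## References

[1] A. AmaniHamedani, A. Aouad, S. Işık, T. Kesselheim, A. Saberi. Bayesian optimal stopping: invincible prophets and achievable philosophers. arXiv:2611.26829.

[2] C. Beck, A. Jentzen, K. Kleinberg, T. Kruse. Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. arXiv:2303.03390.

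[3] D. Belomestny. Pricing Bermudan options using nonparametric regression: optimal rates of convergence for lower estimates. arXiv:0907.5599.

[4] C. Bender, A. Kolodko, J. Schoenmakers. Enhanced policy iteration for American options via scenario selection. *Quantitative Finance* 8 (2008).

[5] J. Blanchet, P. Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *Winter Simulation Conference* (2015).

[6] M. Broadie, Y. Du, C. Moallemi. Efficient risk estimation via nested sequential simulation. *Management Science* 57 (2011).

[7] M. Broadie, P. Glasserman. Pricing American-style securities using simulation. *Journal of Economic Dynamics and Control* 21 (1997).

[8] T. Cai, M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39 (2011).

[9] Y. Chen, D. Goldberg. Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227.

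[10] W. E, M. Hutzenthaler, A. Jentzen, T. Kruse. Multilevel Picard iterations for solving smooth semilinear parabolic heat equations. *Partial Differential Equations and Applications* 2 (2021).

[11] M. Giles, A.-L. Haji-Ali. Multilevel nested simulation for efficient risk estimation. arXiv:1802.05016.

[12] J.-B. Grill, M. Valko, R. Munos. Blazing the trails before beating the path: sample-efficient Monte-Carlo planning. *NeurIPS* (2016).

[13] P. Henry-Labordère, N. Oudjane, X. Tan, N. Touzi, X. Warin. Branching diffusion representation of semilinear PDEs and Monte Carlo approximation. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 55 (2019).

[14] D. Spielman, S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *Journal of the ACM* 51 (2004).

[15] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113 (1999).

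[16] D. McLeish. A general method for debiasing a Monte Carlo estimator. *Monte Carlo Methods and Applications* 17 (2011).

[17] C.-H. Rhee, P. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research* 63 (2015).

[18] B. Şen, Y. Hu, D. Kuhn. Multistage conditional compositional optimization. arXiv:2604.14075.

[19] Y. Syed, G. Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. *ICML* (2023). arXiv:2301.04095.

[20] Z. Zhou, G. Wang, J. Blanchet, P. Glynn. Unbiased optimal stopping via the MUSE. arXiv:2106.02263.
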